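# Trimming Ranking Data to Stochastic Transitivity: Thresholds, Lower Bounds and Optimal Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

The depth trimming algorithm of Goibert, Clémençon, Irurozki and Mozharovskyi deletes rankings from a sample until the pairwise majorities are transitive. We determine what any deletion rule can achieve on clean data. Consider $N$ independent rankings of $n$ items, drawn from a Mallows model with dispersion $e^{-\theta}$, where $0\le\theta\le n^{-1/2}$. We prove that trimming has a threshold at
$$N^*=\min\{n^{5/3},(n/\theta)^{2/3}\}.$$
If $N\le cN^*$, then with high probability no subsample of two or more rankings is stochastically transitive. If $N/N^*\to\infty$, deleting $o(N)$ rankings suffices. For uniform rankings and $C'n^{5/3}\le N\le \exp(n^{1/6})$, the least number of deletions has order $n^{5/6}\sqrt{N/\log(N/n^{5/3})}$. In that setting, a budget of the same order can make any of the $n!$ rankings the median of a strictly transitive subsample. For $n^{-11/6}\ll\theta\ll n^{-1}$, we obtain sample sizes at which the Borda count is consistent while every rule that trims to transitivity does no better than a random guess.

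## 1 Introduction

A Kemeny median of a ranking dataset is NP-hard to compute in general. When the dataset is *stochastically transitive*, the median can be read off from the pairwise majorities. Transitivity is also the hypothesis under which Goibert et al. [GCIM22] establish the maximality and monotonicity properties of their Kendall $\tau$ ranking depth.

A sample from a transitive distribution need not be transitive. Algorithm 1 of [GCIM22] therefore deletes the least deep rankings until transitivity holds, and the median of what remains serves as the consensus. The procedure is supported by experiments with at most twelve items. No bound is given on the number of rankings it deletes.

This article asks how far the procedure could be improved by a better choice of the deleted rankings. We allow every rule, including rules that know the distribution and have unlimited computing time. Our contributions are as follows.

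- For Mallows models with $0\le\theta\le n^{-1/2}$, we find the order of the sample size below which every rule must discard all rankings but one. Well above it, almost all rankings can be kept.
- For uniform rankings and sample sizes up to $\exp(n^{1/6})$, we find the order of the least number of deletions above the threshold. Prescribing the median costs only a constant factor more.
- We bound the probability that a sample is transitive, uniformly in the number of items and the number of rankings.
- We exhibit Mallows models for which trimming destroys a consensus that the Borda count recovers.

Section 2 gives the background. Section 3 states the main results and Section 4 applies them to consensus ranking. The proofs are in the Supplementary Material.

## 2 Background and Preliminaries

The letters $c,C$ denote positive absolute constants, which may change from line to line. Logarithms are natural. A ranking $\sigma\in\mathfrak S_n$ gives item $i$ the rank $\sigma(i)$, and $s_{ij}(\sigma)=\operatorname{sign}(\sigma(j)-\sigma(i))$. The Kendall distance $d_\tau$ counts the pairs on which two rankings disagree.

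### 2.1 Stochastic Transitivity and Trimming

Given rankings $\Sigma_1,\dots,\Sigma_N$, a *subsample* is a nonempty set $S\subseteq\{1,\dots,N\}$. Its majority margins are
$$Y^S_{ij}=\sum_{t\in S}s_{ij}(\Sigma_t).$$
We write $Y$ for the margins of the whole sample.

**Definition (Stochastic transitivity).** A subsample $S$ is stochastically transitive (ST) if $Y^S_{ij}\ge0$ and $Y^S_{jk}\ge0$ imply $Y^S_{ik}\ge0$. It is strictly stochastically transitive (SST) if, in addition, no margin between distinct items is zero.

This is the definition in [GCIM22], applied to the empirical distribution of $S$. If $S$ is ST, some ranking $\sigma$ satisfies $s_{ij}(\sigma)Y^S_{ij}\ge0$ for all $i<j$. The subsample is SST with median $\sigma$ exactly when all these inequalities are strict. A *trimming rule* is any rule that selects an ST subsample. A single ranking is always an admissible choice.

### 2.2 The Mallows Model

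The Mallows model [Mal57] with center $\sigma_0$ and dispersion $e^{-\theta}$ is
$$P_\theta(\sigma)\propto \exp\{-\theta\, d_\tau(\sigma_0,\sigma)\}.$$
It is the model used in the synthetic trimming experiments of [GCIM22]. The case $\theta=0$ is the uniform distribution $U$, known in social choice as impartial culture. We use the convention $1/0=\infty$.

### 2.3 Earlier Work

Korba, Clémençon and Sibony [KCS17] bound the probability that the whole sample is SST under a margin condition. For $P_\theta$ with $0<\theta\le1$, their bound applies once $N\ge C\theta^{-2}\log n$.

The closest result to ours is due to Mossel [Mos10]. For uniform rankings, if the number of voters is first sent to infinity, the probability of a transitive majority is $\exp(-\Theta(n^{5/3}))$. The exponent $5/3$ originates there. That limit does not control finite subsamples chosen after seeing the data, and it does not show that a transitive subsample exists.

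For a fixed number of items, $\sqrt N$ is the known critical scale for changing an election by altering or deleting votes [XC08, Xia12]. We know of no earlier result giving the threshold or the cost of trimming a random sample when $n$ grows.

Our proofs borrow several general ideas. These are the decomposition of comparisons into gradients and circulations [JLYY11], decoupling [RV13], Esseen's smoothing argument [Ess66], Riesz products, and the small-ball method [Men15]. Rounding a random linear program by discrepancy methods [LM15] appears in [CV14].

## 3 The Limits of Trimming

### 3.1 The Probability of Transitivity

The first result extends Mossel's upper bound to finite samples and to the Mallows model.

**Proposition 1 (Finite-sample bound).** *Let $n\ge3$, $0\le\theta\le1$ and $2\le k\le\theta^{-2}$. A sample of $k$ independent rankings from $P_\theta$ is ST with probability at most*
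$$\exp\Big(-c\,n\min\Big\{n^{2/3},\ \sqrt k,\ \frac1{\theta\sqrt k}\Big\}\Big).$$

The proof considers about $nm$ triangles of items that lie within distance about $m$ of each other in a candidate order. Transitivity forces the total absolute circulation around these triangles to be bounded by one linear statistic. This statistic has variance $O(nm+m^4/n)$ per ranking, and the two terms balance at $m=n^{2/3}$.

### 3.2 The Sample Size Threshold

Set $N^*=\min\{n^{5/3},(n/\theta)^{2/3}\}$.

**Theorem 2 (Threshold).** *There are absolute constants $c,C,n_0$ such that the following holds for $n\ge n_0$, $0\le\theta\le n^{-1/2}$ and $N$ independent rankings from $P_\theta$.*

*(i) If $N\le cN^*$, then with probability at least $1-e^{-cn}$, no subsample of size at least two is ST.*

*(ii) For every $N$ and $0<r\le N$, with probability at least $1-C\sqrt{NN^*}/r$, one can delete at most $r$ rankings and leave an SST subsample with median $\sigma_0$.*

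The size of the largest transitive subsample thus passes from $1$ to $(1-o(1))N$ around $N^*$. Part (i) applies to Algorithm 1 of [GCIM22] with any depth function, whether or not depths are recomputed after each deletion. Part (ii) shows that this lower bound is optimal up to a constant. Its proof uses $\sigma_0$, so it is an existence statement and does not provide an estimator.

### 3.3 The Optimal Number of Deletions

For uniform rankings we determine the cost of trimming above the threshold, including its logarithmic factor.

**Theorem 3 (Optimal deletion).** *There are absolute constants $c,C,C'$ with the following property. Draw $N$ independent uniform rankings, where $C'n^{5/3}\le N\le\exp(n^{1/6})$, and set*
$$R^*=n^{5/6}\sqrt{\frac{N}{\log(N/n^{5/3})}}.$$
*With probability tending to one as $n\to\infty$, uniformly in $N$, both assertions below hold.*

*(i) No deletion of at most $cR^*$ rankings leaves an ST subsample.*

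*(ii) For every $\sigma\in\mathfrak S_n$, some deletion of at most $CR^*$ rankings leaves an SST subsample with median $\sigma$.*

When $N\gg n^{5/3}$, we have $R^*=o(N)$. Reaching transitivity after deleting a small fraction of the data is then not, by itself, evidence of a consensus. Pure noise allows it, with any desired median.

## 4 Application to Consensus Ranking

The Borda count $\widehat\sigma_B$ orders the items by their average rank. A uniformly random guess has normalized Kendall error $1/2$ on average.

**Corollary 4 (Loss of consistency).** *Let $n\to\infty$ with $n\theta\to0$, $Nn^2\theta^2\to\infty$ and $N\le cN^*$. For any trimming rule, let $\widehat\sigma$ be a Kemeny median of the selected subsample. Then, in probability,*
$$\frac{d_\tau(\widehat\sigma_B,\sigma_0)}{\binom n2}\to0,\qquad \frac{d_\tau(\widehat\sigma,\sigma_0)}{\binom n2}\to\frac12.$$

Such sample sizes exist whenever $n^{-11/6}\ll\theta\ll n^{-1}$. For $\theta=n^{-3/2}$, there are three distinct scales.

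| Property | Sample size |
|---|---|
| The Borda count is consistent | $N\gg n$ suffices |
| Some subsample of size at least two is ST | threshold of order $n^{5/3}$ |
| The whole sample is ST | threshold between $n^3$ and $Cn^3\log n$ |

## Conclusion

In Mallows models with $\theta\le n^{-1/2}$, trimming to stochastic transitivity needs order $N^*$ observations before it can retain two of them. No change of depth function removes this requirement. For uniform rankings we have also found the optimal number of deletions, for samples of size up to $\exp(n^{1/6})$. We have not determined how close the particular rule of [GCIM22] comes to this optimum above the threshold.

# Supplementary Material: Technical Proofs

## A Preliminary Estimates

Relabel the items so that $\sigma_0$ is the identity. We extend vectors $w=(w_{ij})_{i<j}$ by $w_{ji}=-w_{ij}$ and $w_{ii}=0$. Inner products, norms and inequalities refer to the coordinates $i<j$, and $\|\cdot\|$ is the Euclidean norm. Define
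$$(\operatorname{div}w)_j=\sum_iw_{ij},\qquad(\nabla u)_{ij}=u_j-u_i,\qquad\rho(w)=\max_i\sum_j|w_{ij}|,\qquad \xi_w(\sigma)=\langle w,s(\sigma)\rangle.$$
Then $\langle w,\nabla u\rangle=\langle\operatorname{div}w,u\rangle$.

Generate a uniform ranking by sorting independent uniform variables $x_1,\dots,x_n\in[-\frac12,\frac12]$. Put $q(x,y)=\operatorname{sign}(y-x)-2(y-x)$. If one argument is fixed and the other is uniform, then $q$ is uniform on $[-1,1]$. We have
$$\xi_w=2\langle\operatorname{div}w,x\rangle+Q_w,\qquad Q_w=\sum_{i<j}w_{ij}\,q(x_i,x_j).$$

**Lemma 5.** *For $a\in\mathbb R^n$, let $X=2\langle a,x\rangle+Q_w$ and $V=\|a\|^2+\|w\|^2$.*

*(i) $\mathbb EX=0$, $\mathbb EX^2=V/3$, and $cV^{p/2}\le\mathbb E|X|^p\le CV^{p/2}$ for $\frac12\le p\le4$.*

*(ii) $\mathbb Ee^{\lambda X}\le e^{C\lambda^2V}$ whenever $|\lambda|\rho(w)\le1/8$.*

*Proof.* (i) The terms of $X$ are centered and orthogonal, which gives the first two moments.

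Each term in the expansion of $\mathbb EQ_w^4$ corresponds to a multigraph with four edges. It vanishes if some vertex has degree one. The remaining multigraphs are two doubled edges (possibly equal), a triangle with one edge doubled, and a four-cycle. With $A=(|w_{ij}|)$, their contributions are at most constant multiples of
$$\|A\|_F^4,\qquad\sum_{i,j}A_{ij}^2(A^2)_{ij},\qquad\operatorname{tr}A^4.$$
Each is at most $\|A\|_F^4=4\|w\|^4$. The linear part has fourth moment at most $C\|a\|^4$. Thus $\mathbb EX^4\le CV^2$, and Hölder's inequality gives the remaining bounds.

(ii) If $I$ is a uniformly random subset of the items, then
$$Q_w=2\,\mathbb E_I\sum_{j\notin I}f_j(x_j),\qquad f_j(y)=\sum_{i\in I}w_{ij}q(x_i,y).$$
Suppose $|\lambda|\rho(w)\le1/4$. Given $I$ and $(x_i)_{i\in I}$, the variables $f_j(x_j)$ are independent, centered and bounded by $\rho(w)$. Use $e^z\le1+z+z^2$ for $|z|\le1$, and Jensen's inequality in $I$ and in $y$. This gives
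$$\mathbb Ee^{\lambda Q_w}\le\sup_{I,y}\mathbb E\exp\Big(4\lambda^2\sum_{j\notin I}f_j(y)^2\Big).$$
The sum equals $\|B\zeta\|^2$, where $\zeta$ has independent uniform coordinates in $[-1,1]$, $\|B\|_F\le\|w\|$ and $\|B\|_{\rm op}\le\rho(w)$. For a standard Gaussian vector $g$,
$$\mathbb Ee^{4\lambda^2\|B\zeta\|^2}=\mathbb Ee^{\sqrt8\lambda\langle g,B\zeta\rangle}\le\mathbb Ee^{4\lambda^2\|B^\top g\|^2}=\det(\mathrm{Id}-8\lambda^2BB^\top)^{-1/2}\le e^{8\lambda^2\|w\|^2}.$$
Cauchy–Schwarz, with Hoeffding's lemma for the linear part, completes the proof. ∎

By Chernoff's method, independent copies of $X$ satisfy, for $z>0$,
$$\mathbb P(X_1+\dots+X_k\ge z)\le\exp\Big(-c\min\Big\{\frac{z^2}{kV},\frac z{\rho(w)}\Big\}\Big).\tag{1}$$

The next lemma collects standard properties of the Mallows model.

**Lemma 6.** *Let $\Sigma\sim P_\theta$ with $0\le\theta\le1$.*

*(i) Partition the items into intervals $B$. Given the sets $\Sigma(B)$, the relative orders $\pi_B$ within the intervals are independent Mallows rankings with parameter $\theta$.*

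*(ii) On $\ell$ items, the density $f=P_\theta/U$ satisfies $f\ge e^{-\theta\ell^2/2}$ and $\max\{\mathbb E_Uf^2,\mathbb E_Uf^{-1}\}\le e^{\theta^2\ell^3}$.*

*(iii) For $i<j$, $\mathbb Es_{ij}(\Sigma)=\mu_{j-i}$, where $c\min\{\theta d,1\}\le\mu_d\le C\min\{\theta d,1\}$.*

*Proof.* (i) The number of inversions between different intervals depends only on the sets $\Sigma(B)$. The conditional probability therefore factorizes.

(ii) The lower bound holds because the inversion count $T$ lies in $[0,\ell^2/2]$. Under any Mallows law, $T$ is a sum of independent variables with values in $\{0,\dots,j-1\}$, for $j\le\ell$. Hoeffding's lemma gives $1\le\mathbb E_Ue^{\lambda(T-\mathbb E_UT)}\le e^{\lambda^2\ell^3/24}$. Apply this with $\lambda=\pm\theta$ and $\lambda=-2\theta$.

(iii) Assume $\theta>0$. The formula for the pairwise probabilities [BHS14, Theorem 2] is
$$\frac{1+\mu_d}2=\frac{d+1}{1-e^{-\theta(d+1)}}-\frac d{1-e^{-\theta d}}.$$
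Equivalently, $\mu_d=G(d+1)-G(d)$ with $G(z)=z\coth(\theta z/2)$. For $y=\theta z/2$, we have $G'(z)=(\sinh2y-2y)/(2\sinh^2y)$, which is comparable to $\min\{y,1\}$. ∎

## B Lower Bounds

### B.1 A Necessary Condition for Transitivity

For a triangle $T=\{i<j<k\}$, write $y(T)=y_{ij}+y_{jk}+y_{ki}$.

**Lemma 7.** *Let $n$ be large and let $m$ be an integer with $1\le m\le n^{2/3}$. There is a family $\mathcal T$ of edge-disjoint triangles with $cnm\le|\mathcal T|\le nm$. It consists of vertex-disjoint groups, each having $m^2$ triangles on $3m$ items. There is also a vector $w^\circ$ with*
$$\|w^\circ\|^2+\|\operatorname{div}w^\circ\|^2\le Cnm,\qquad\rho(w^\circ)\le6m,$$
*such that*
$$y\ge0\quad\Longrightarrow\quad\sum_{T\in\mathcal T}|y(T)|\le\langle w^\circ,y\rangle.\tag2$$

*Proof.* Choose $\lfloor n/(7m)\rfloor$ disjoint intervals of $3m$ items inside $[n/4,3n/4]$. Identify each interval with three copies of $\mathbb Z_m$, and take the $m^2$ triangles $(a,b,a+b)$. They are edge-disjoint.

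Let $F:\mathbb R\to[0,1]$ be $8/n$-Lipschitz, equal to one on $[n/4,3n/4]$ and zero outside $[n/8,7n/8]$. For $i<j$, set $w^\circ_{ij}=F(i)\mathbf 1\{j-i\le3m\}$. This vector is nonnegative and equals one on every edge of every triangle, which proves (2).

Since $3m<n/8$,
$$|(\operatorname{div}w^\circ)_j|=\Big|\sum_{d=1}^{3m}\big(F(j-d)-F(j)\big)\Big|\le72m^2/n.$$
Hence $\|\operatorname{div}w^\circ\|^2\le Cm^4/n\le Cnm$. The other bounds are immediate. ∎

For $a\in\mathbb R^{\mathcal T}$, we can write $\sum_Ta_Ty(T)=\langle v,y\rangle$, where
$$\operatorname{div}v=0,\qquad\|v\|^2=3\|a\|^2,\qquad\rho(v)\le3m\|a\|_\infty.\tag3$$

**Lemma 8.** *There are constants $c_0>0$ and $C_0\ge1$ such that the margins of $k\ge C_0m^2$ independent uniform rankings satisfy*
$$\mathbb P\Big(\sum_{T\in\mathcal T}|Y(T)|\le c_0|\mathcal T|\sqrt k\Big)\le e^{-|\mathcal T|}.$$

*Proof.* Let $\varphi$ be the characteristic function of $(s(T))_{T\in\mathcal T}$ for one uniform ranking. By (3), Lemma 5(i) and Taylor's formula,
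$$|\varphi(a)|\le e^{-\|a\|^2/4}\tag4$$
when $\|a\|\le c_1$, for some constant $c_1>0$. The groups are independent, so $\varphi$ factorizes over them. Each group has $m^2$ triangles. Thus (4) also holds whenever $\|a\|_\infty\le c_1/m$.

Fix a large constant $\lambda$ and a subfamily $\mathcal F\subseteq\mathcal T$. Let $g_T$, $T\in\mathcal F$, be independent with density $\lambda^{-1}(1-|z|/\lambda)_+$, and set $g_T=0$ otherwise. The characteristic function of this density is nonnegative, and it exceeds $1/2$ on $[-1/\lambda,1/\lambda]$. If $k\ge(\lambda m/c_1)^2$, Fubini's theorem and (4) give
$$\mathbb P\big(|Y(T)|\le\sqrt k/\lambda\ \text{ for all }T\in\mathcal F\big)\le2^{|\mathcal F|}\,\mathbb E|\varphi(g/\sqrt k)|^k\le(4\sqrt\pi/\lambda)^{|\mathcal F|}.$$

Take $c_0=1/(2\lambda)$. On the event in the statement, at least half of the triangles satisfy $|Y(T)|\le\sqrt k/\lambda$. Its probability is therefore at most $2^{|\mathcal T|}(4\sqrt\pi/\lambda)^{|\mathcal T|/2}$. This is at most $e^{-|\mathcal T|}$ for large $\lambda$. ∎

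### B.2 Proof of Proposition 1

First take $k$ uniform rankings of $\ell$ items, where $\ell_0\le\ell\le k^{3/4}$ and $\ell_0$ is a large constant. Apply Lemmas 7 and 8 on $\ell$ items, with $m=\lfloor\ell^{2/3}/\sqrt{C_0}\rfloor$.

If $Y\ge0$, then either the event of Lemma 8 occurs or $\langle w^\circ,Y\rangle\ge c\ell m\sqrt k$. By (1), the latter has probability at most $\exp(-c\min\{\ell m,\ell\sqrt k\})\le e^{-c\ell m}$. A union bound over the $\ell!$ orders gives
$$U^{\otimes k}(\mathrm{ST})\le2\,\ell!\,e^{-c\ell m}\le e^{-c_2\ell^{5/3}}$$
for a constant $c_2>0$. By Cauchy–Schwarz and Lemma 6(ii),
$$P_\theta^{\otimes k}(\mathrm{ST})\le\exp\big(-c_2\ell^{5/3}/2+k\theta^2\ell^3/2\big)\le e^{-c_2\ell^{5/3}/4},$$
provided that $k\theta^2\ell^{4/3}\le c_2/2$.

For $n$ items, choose
$$\ell=\Big\lfloor\min\Big\{n,\ k^{3/4},\ \Big(\frac{c_2}{2k\theta^2}\Big)^{3/4}\Big\}\Big\rfloor.$$
Suppose $\ell\ge\ell_0$. An ST sample is ST on each of $\lfloor n/\ell\rfloor$ disjoint intervals of $\ell$ items. These restrictions are independent by Lemma 6(i). We obtain the bound $\exp(-cn\ell^{2/3})$, as required.

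If $\ell<\ell_0$, the minimum in the proposition is bounded, so it suffices to prove the bound $e^{-cn}$. On three items, a non-ST sample exists for each $k\ge2$. Start from the orders $(abc,cab)$ or $(abc,bca,cab)$ and add pairs of opposite rankings. By the central limit theorem, the uniform probability of a majority cycle has a positive limit as $k\to\infty$.

Hence, on three items, $U^{\otimes k}(\text{not ST})\ge c$ for all $k\ge2$. Cauchy–Schwarz gives
$$P_\theta^{\otimes k}(\text{not ST})\ge U^{\otimes k}(\text{not ST})^2\,(\mathbb E_Uf^{-1})^{-k}\ge c,$$
because $k\theta^2\le1$. Apply this to $\lfloor n/3\rfloor$ disjoint consecutive triples. ∎

### B.3 Proof of Theorem 2(i)

The assumption $\theta\le n^{-1/2}$ gives $n\le N^*\le\theta^{-2}$. For $k\le N^*$, both $n^{5/3}$ and $n/(\theta\sqrt k)$ are at least $N^*$. By Proposition 1, the probability that some subsample of size at least two is ST is at most
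$$2^Ne^{-cN^*}+\sum_{k=2}^N\exp\big(k\log N-cn\sqrt k\big).$$
The first term is at most $e^{-cn}$ when $N/N^*$ is below a small constant. So is the sum for large $n$, since $\sqrt k\log N\le2n^{5/6}\log n=o(n)$. ∎

### B.4 Proof of Theorem 3(i)

Put $M=n^{5/3}$, $L=\log(N/M)\ge1$ and $H=\sqrt{MNL}\ge M$. Let $r=\eta R^*=\eta\sqrt{MN/L}$ for a small constant $\eta$. Use Lemma 7 with $m=\lfloor n^{2/3}\rfloor$.

Set $z=c_3M\sqrt N$ for a small constant $c_3$. By Lemma 8 and (1), with probability at least $1-e^{-cM}$,
$$\sum_T|Y(T)|\ge3z,\qquad\langle w^\circ,Y\rangle\le z.\tag5$$

We claim that, with probability at least $1-e^{-M}$, every set $R$ with $|R|\le r$ satisfies
$$\sum_T|Y^R(T)|-\langle w^\circ,Y^R\rangle<2z.\tag6$$
Fix $R$ and replace the absolute values by fixed signs. By (1) and (3), the resulting inequality fails with probability at most
$$\exp\big(-c\min\{MN/r,\ n\sqrt N\}\big)\le\exp\big(-cH\min\{1/\eta,\ n^{1/12}\}\big),$$
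where we used $L\le n^{1/6}$. There are at most $e^H$ choices of signs. The number of sets $R$ is at most
$$(eN/r)^r\le\exp\big(\eta(2+\log(1/\eta))H\big).$$
The claim follows for small $\eta$ and large $n$.

If $Y-Y^R\ge0$, then (2) gives
$$\sum_T|Y(T)|\le\sum_T|Y^R(T)|+\langle w^\circ,Y-Y^R\rangle,$$
which contradicts (5) and (6). A union bound over the $n!$ orders finishes the proof, since $\log n!=o(M)$. ∎

## C Upper Bounds

Throughout this section, $n$ is large, $\theta\le n^{-1/2}$ and $m=N^*/n\in[1,n^{2/3}]$. For $i<j$, define
$$\kappa_{ij}=\min\{(j-i)/m,\ \log n\},\qquad h_{ij}=K(1+\sqrt{\kappa_{ij}}),$$
where $K$ is the absolute constant fixed in Lemma 9. Note that $h\le\kappa/2+C$. Call a pair *near* if $j-i\le m\log n$, and *far* otherwise.

We use symmetrization and contraction [LT91] in the following form. If $\psi$ is $1$-Lipschitz and $\mathcal W$ is a bounded set of vectors, then
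$$\mathbb E\sup_{w\in\mathcal W}\sum_t\big(\mathbb E\psi(\xi_w)-\psi(\xi_w(\Sigma_t))\big)\le2\sqrt N\,\mathbb E\sup_{w\in\mathcal W}\langle w,Z\rangle.\tag7$$
Here $Z=N^{-1/2}\sum_t\epsilon_ts(\Sigma_t)$, and the $\epsilon_t$ are independent uniform signs.

### C.1 From Fractional to Integral Deletions

The partial coloring theorem of Lovett and Meka [LM15] gives the following statement, after rescaling and letting their tolerance tend to zero. Let $v_e\in\mathbb R^k$ and $\lambda_e\ge0$ satisfy $\sum_e e^{-\lambda_e^2/16}\le k/16$. For every $b\in[0,1]^k$ there is $b'\in[0,1]^k$, with at least $k/2$ integral coordinates, such that $|\langle v_e,b'-b\rangle|\le\lambda_e\|v_e\|$ for all $e$.

**Lemma 9.** *Let $N\ge32N^*$. Let $\mathcal B\subseteq[0,1]^N$ be compact and convex, with $\sum_tb_t\le r$ on $\mathcal B$. Suppose that*
$$\max_{b\in\mathcal B}\sum_t(1-b_t)\xi_w(\Sigma_t)\ge\sqrt N\langle w,h\rangle\quad\text{for all }w\ge0.\tag8$$
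*Then deleting at most $r+K\sqrt N$ rankings leaves an SST subsample whose median is the identity.*

*Proof.* By the separating hyperplane theorem, some $b\in\mathcal B$ satisfies $\sum_t(1-b_t)s(\Sigma_t)\ge\sqrt Nh$.

We round $b$ using one constraint vector $(s_e(\Sigma_t))_t$ for each pair $e$. We also include the all-ones vector, to which we assign $\kappa_e=0$. Then
$$\sum_ee^{-\kappa_e}\le nm+n/2+1\le N/16.$$
When $k$ fractional coordinates remain, apply the partial coloring theorem to them with $\lambda_e=4\sqrt{\kappa_e+\log(N/k)}$. Each application at least halves $k$. Once $k\le\sqrt N$, round the rest arbitrarily.

The total error in constraint $e$ is at most
$$\sqrt N+4\sum_{\rm rounds}\sqrt k\,\big(\sqrt{\kappa_e}+\sqrt{\log(N/k)}\big)<K\sqrt N(1+\sqrt{\kappa_e})$$
for an absolute constant $K$. Delete the rankings whose coordinate was rounded to one. Every margin with $i<j$ is then positive, and the all-ones constraint bounds the number of deletions. ∎

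### C.2 The Width of the Nonnegative Cone

Although there are $\binom n2$ constraints, the next lemma shows that they behave like $O(N^*)$ constraints.

**Lemma 10.** *Let $\mathcal W=\{w\ge0:\mathbb E_{P_\theta}|\xi_w|\le1\}$, and let $|Z|$ denote the entrywise absolute value. Then*
$$\mathbb E\sup_{w\in\mathcal W}\langle w,h+|Z|\rangle\le C\sqrt{N^*}.$$

*Proof.* Put $v=(h+|Z|-\kappa)_+$, so that $h+|Z|\le\kappa+v$. Each $Z_{ij}$ is a normalized sum of independent uniform signs. Since $h\le\kappa/2+C$, Hoeffding's inequality gives $\mathbb Ev_{ij}^2\le Ce^{-c\kappa_{ij}^2}$. Consequently,
$$\mathbb E\|v\|\le C\sqrt{N^*},\qquad\mathbb E\|v^{\rm far}\|_\infty\le1.\tag9$$
Also $v\le|Z|+C$, so $\mathbb E\|v\|_\infty\le C\log n$. Fix $w\in\mathcal W$.

**Case 1: $\theta\le n^{-3/2}$.** Here $m=n^{2/3}$. By Cauchy–Schwarz and Lemma 6(ii),
$$\mathbb E_U|\xi_w|^{1/2}\le\big(\mathbb E_{P_\theta}|\xi_w|\cdot\mathbb E_Uf^{-1}\big)^{1/2}\le C.$$
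Lemma 5(i) yields $\|w\|+\|\operatorname{div}w\|\le C$. Hence $\langle w,v\rangle\le C\|v\|$. With $\iota_j=j$, we also have
$$\langle w,\kappa\rangle\le\langle w,\nabla\iota\rangle/m\le\|\operatorname{div}w\|\,n^{3/2}/m\le C\sqrt{N^*}.$$
The result follows from (9).

**Case 2: $\theta>n^{-3/2}$.** Now $\theta m=(N^*)^{-1/2}\le n^{-1/2}$. Lemma 6(iii) gives $\mathbb Es\ge c\kappa/\sqrt{N^*}$, and therefore
$$\langle w,\kappa\rangle\le C\sqrt{N^*}\,\mathbb E\xi_w\le C\sqrt{N^*}.\tag{10}$$

It remains to bound $\langle w,v\rangle$. Set $\ell=\lfloor\theta^{-1/2}\rfloor$, so that $\ell\le n^{3/4}$ and $m/\ell\le2n^{-1/12}$. Split the items into intervals with sizes in $[\ell,2\ell]$. Merge adjacent intervals in the two alternating ways. This gives two partitions into blocks with sizes in $[\ell,4\ell]$, and each near pair lies within a block of at least one partition.

Fix one partition. Let $w^B$ be the restriction of $w$ to the pairs within a block $B$. On that block, the orthogonal projection onto divergence-free vectors is
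$$\Pi y=y-\nabla(\operatorname{div}y)/|B|.$$
We claim that
$$\sum_B\|\Pi w^B\|^2\le C.\tag{11}$$

Let $X_B=\langle\Pi w^B,s\rangle$, a function of the relative order $\pi_B$. Because the divergence is zero, $X_B$ is unchanged when the first item of $\pi_B$ is moved to the end. It changes sign when $\pi_B$ is reversed. For uniform $\pi_B$, it follows that $\operatorname{sign}X_B$ is centered and independent of the rank of any one item.

Let $f_B\ge e^{-8}$ be the Mallows density of $\pi_B$. For $a_B\ge0$ with $\sum_Ba_B^2=1$, put
$$g_B=e^{-8}a_B\frac{\operatorname{sign}X_B}{f_B(\pi_B)},\qquad\Phi=\operatorname{Im}\prod_B(1+\mathrm i\,g_B).$$
Then $|g_B|\le a_B$ and $|\Phi|\le\sqrt e$.

Condition on all the sets $\Sigma(B)$, as in Lemma 6(i). Each $g_B$ is orthogonal to every function that depends on $\pi_B$ only through the rank of one item. Thus, for a nonempty family $\mathcal J$ of blocks, $\mathbb E[s_{ij}\prod_{B\in\mathcal J}g_B]=0$ unless $\mathcal J$ consists of one block containing both $i$ and $j$. Moreover, the gradient part of $w^B$ contributes a sum of functions of single ranks. Hence
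$$\sqrt e\ge\mathbb E[\Phi\xi_w]=e^{-8}\sum_Ba_B\,\mathbb E_U|X_B|\ge c\sum_Ba_B\|\Pi w^B\|.$$
Optimizing over $(a_B)$ proves (11).

On a block, the entries of $y-\Pi y$ are bounded by $2\rho(y)/\ell$ in absolute value. Let $y$ be supported on near pairs, and split it between the two partitions. Using $\langle w^B,y\rangle=\langle\Pi w^B,y\rangle+\langle w^B,y-\Pi y\rangle$ on each block and (11), we get
$$\langle w,y\rangle\le C\|y\|+C\,\frac{m\log n}{\ell}\,\|y\|_\infty\|w\|_1.\tag{12}$$
Take $y_{ij}=\mathbf 1\{j-i\le m\}$. Since $y+\kappa\ge1$, inequalities (10) and (12) give $\|w\|_1\le C\sqrt{N^*}+o(1)\|w\|_1$. Thus $\|w\|_1\le C\sqrt{N^*}$.

Finally, apply (12) to the near part of $v$:
$$\langle w,v\rangle\le C\|v\|+C\sqrt{N^*}\Big(n^{-1/12}\log n\,\|v\|_\infty+\|v^{\rm far}\|_\infty\Big).$$
The right side does not depend on $w$, and its expectation is at most $C\sqrt{N^*}$. ∎

### C.3 Proof of Theorem 2(ii)

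We may assume $r\ge C\sqrt{NN^*}$, since otherwise there is nothing to prove. Then $N\ge32N^*$ and $K\sqrt N\le r/2$. Put
$$\varepsilon=\frac r{2N},\qquad\mathcal B=[0,\varepsilon]^N,\qquad\psi(z)=\Big(1-\frac\varepsilon2\Big)z+\frac\varepsilon2|z|.$$
The function $\psi$ is $1$-Lipschitz, and the left side of (8) equals $\sum_t\psi(\xi_w(\Sigma_t))$.

By homogeneity, it suffices to check (8) when $\mathbb E|\xi_w|=1$. For such $w\ge0$ we have $\mathbb E\psi(\xi_w)\ge\varepsilon/2$, because $\mathbb E\xi_w\ge0$. Therefore (8) holds whenever
$$\sup_{w\in\mathcal W}\Big\{\sum_t\big(\mathbb E\psi(\xi_w)-\psi(\xi_w(\Sigma_t))\big)+\sqrt N\langle w,h\rangle\Big\}\le\frac{\varepsilon N}2=\frac r4.$$
The supremum is nonnegative. By (7) and Lemma 10, its expectation is at most $C\sqrt{NN^*}$. Markov's inequality and Lemma 9 complete the proof. ∎

### C.4 Proof of Theorem 3(ii)

Here $\theta=0$, $m=n^{2/3}$ and $N^*=M=n^{5/3}$. Put $L=\log(N/M)$ and $J=\lceil L/8\rceil\le n^{1/6}$.

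Generate $\Sigma_t$ from uniform variables $x_{t1},\dots,x_{tn}$, as in Section A. Then $Y/\sqrt N=\nabla u+Z'$, where
$$u_j=\frac2{\sqrt N}\sum_tx_{tj},\qquad Z'_{ij}=\frac1{\sqrt N}\sum_tq(x_{ti},x_{tj}).$$
Let $\mathcal A$ be the event that all entries of $u$ and $Z'$ are at most $(\log n)/4$ in absolute value. It is invariant under relabeling, and Hoeffding's inequality gives $\mathbb P(\mathcal A)\to1$. It therefore suffices to treat $\sigma=\mathrm{id}$, with failure probability $o(1/n!)$ on $\mathcal A$.

Partition the items into $J$ intervals $B$, each of size at most $2n/J$. Define
$$V_B=\|w^B\|^2+\sum_{j\in B}(\operatorname{div}w)_j^2,\qquad\nu(w)=\sqrt{\|w\|^2+\|\operatorname{div}w\|^2}+\sum_B\sqrt{V_B}.$$

**Step 1: the required correction is small.** We show that on $\mathcal A$, except with probability $(J+1)e^{-M/J}$,
$$\langle w,\sqrt Nh-Y\rangle\le CR^*\nu(w)\quad\text{for all }w\ge0.\tag{13}$$

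Let $v=\lceil(h-Z'-\kappa)_+\rceil$, entrywise. On $\mathcal A$, this integer vector is supported on near pairs and has entries at most $\log n$. Each nonzero entry satisfies
$$-Z'_e\ge v_e+\kappa_e/2-C_1\tag{14}$$
for an absolute constant $C_1$.

Let $\mathcal P$ be either the near pairs within one block or all near pairs between different blocks. Each possible value $a$ of the restriction $v_{\mathcal P}$ has $\rho(a)\le2m\log^2n=o(\sqrt N)$. For a small absolute constant $\lambda>0$, Lemma 5(ii) gives $\mathbb Ee^{-\lambda\langle a,Z'\rangle}\le e^{\lambda\|a\|^2/2}$. By (14),
$$\mathbb P(\mathcal A,\ v_{\mathcal P}=a)\le\exp\Big(-\lambda\sum_{e\in\mathcal P}\big(a_e^2/2+a_e\kappa_e/2-C_1a_e\big)\Big).$$
Sum over the nonnegative integer vectors with $\|a\|^2\ge z$. After extracting the factor $e^{-\lambda z/4}$, the sum is bounded by a product over coordinates. This gives
$$\mathbb P(\mathcal A,\ \|v_{\mathcal P}\|^2\ge z)\le\exp\Big(-\lambda z/4+C\sum_{e\in\mathcal P}e^{-\lambda\kappa_e/2}\Big).$$
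For one block, the last sum is at most $Cnm/J=CM/J$. At most $Jd$ pairs at distance $d$ lie between different blocks, so for those pairs the sum is at most $CJm^2\le CM/J$. Taking $z=CM/J$, we get $\|v_{\mathcal P}\|\le C\sqrt{M/J}$ for all $J+1$ sets, with the stated probability.

It follows that $\langle w,v\rangle\le C\sqrt{M/J}\,\nu(w)$. Next,
$$h-Y/\sqrt N\le v+\nabla(\iota/m-u).$$
On $\mathcal A$, the entries of $\iota/m-u$ are at most $2n^{1/3}$ in absolute value. Its restriction to each block thus has norm at most $C\sqrt{M/J}$. Hence $\langle\operatorname{div}w,\iota/m-u\rangle\le C\sqrt{M/J}\,\nu(w)$. Since $\sqrt{MN/J}\le CR^*$, this proves (13).

**Step 2: useful deletions occur with sufficient probability.** Suppose $\nu(w)=1$. For one uniform ranking, let
$$X_B=\mathbb E\big[\xi_w\mid(x_j)_{j\in B}\big]=2\sum_{j\in B}(\operatorname{div}w)_jx_j+Q_{w^B},\qquad g_B=\operatorname{sign}X_B.$$
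The $g_B$ are independent, centered and odd under $x\mapsto-x$.

Expand $\mathbb E[\xi_w\prod_B(1+g_B)]$. Terms with no factor $g_B$ or with two factors vanish by oddness. Terms with at least three factors vanish because each $s_{ij}$ involves at most two blocks. The expectation therefore equals $\sum_B\mathbb E|X_B|$.

The variable
$$F=\tfrac12\prod_B(1+g_B)+\tfrac12(1+\operatorname{sign}\xi_w)$$
has mean one and takes values in $[0,2^J]$. By Lemma 5(i), $\mathbb E[F\xi_w]\ge3c_4$ for a constant $c_4>0$. Since $\mathbb E\xi_w^2\le1$, Cauchy–Schwarz gives
$$3c_4\le2c_4+2^J\,\mathbb P(\xi_w>2c_4)^{1/2}.$$
By symmetry,
$$\mathbb P(\xi_w<-2c_4)\ge c_4^2\,4^{-J}\ge c(M/N)^{1/4}.\tag{15}$$

**Step 3: the sample contains enough of them.** Let $\chi$ equal one on $(-\infty,-2c_4]$, zero on $[-c_4,\infty)$, and be linear in between. The vectors $w\ge0$ with $\nu(w)=1$ belong to $\mathcal W$. By (7) and Lemma 10,
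$$\mathbb E\sup_{w\ge0,\ \nu(w)=1}\ \sum_t\big(\mathbb E\chi(\xi_w)-\chi(\xi_w(\Sigma_t))\big)\le C\sqrt{MN}.$$
Changing one ranking changes this supremum by at most one. By the bounded differences inequality, it exceeds its mean by more than $\sqrt{MN}$ with probability at most $e^{-2M}$.

Outside this event, (15) shows that every $w\ge0$ with $\nu(w)=1$ satisfies
$$\#\{t:\xi_w(\Sigma_t)\le-c_4\}\ge\sqrt{MN}\,\big(c(N/M)^{1/4}-C\big).\tag{16}$$

Take $r=\lceil CR^*/c_4\rceil$, with $C$ as in (13). If $C'$ is large enough, the right side of (16) is at least $r$. Let $\mathcal B=\{b\in[0,1]^N:\sum_tb_t\le r\}$. For a given $w$, set $b_t=1$ on $r$ of the indices counted in (16), and zero elsewhere. By (13),
$$\sum_t(1-b_t)\xi_w(\Sigma_t)\ge\langle w,Y\rangle+c_4r\ge\sqrt N\langle w,h\rangle.$$
This is (8). Lemma 9 gives the required subsample after at most $r+K\sqrt N\le CR^*$ deletions.

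The failure probability on $\mathcal A$ is at most $(J+1)e^{-M/J}+e^{-2M}$. This is $o(1/n!)$ because $M/J\ge n^{3/2}$. ∎

## D Proof of Corollary 4

Since $\Sigma(j)=\frac{n+1}2+\frac12\sum_is_{ij}(\Sigma)$, Lemma 6(iii) gives
$$\mathbb E\Sigma(j+1)-\mathbb E\Sigma(j)=\tfrac12(\mu_j+\mu_{n-j})\ge c\theta n.$$
By Hoeffding's inequality, the Borda count ties or misorders a pair $i<j$ with probability at most $\exp(-cN\theta^2(j-i)^2)$. Summing over pairs,
$$\mathbb E\,d_\tau(\widehat\sigma_B,\sigma_0)\le\frac{Cn}{\theta\sqrt N}=o(n^2).$$

Lemma 6(iii) also gives $\mathbb E\,d_\tau(\Sigma,\sigma_0)=(\frac12-O(n\theta))\binom n2$. This distance is a sum of $n$ independent variables with values in $[0,n]$. Hoeffding's inequality and a union bound over $N\le n^{5/3}$ observations show that
$$\max_{t\le N}\Big|\frac{d_\tau(\Sigma_t,\sigma_0)}{\binom n2}-\frac12\Big|\to0$$
in probability. By Theorem 2(i), with probability tending to one, the selected subsample is a single observation. Its Kemeny median is that observation. ∎
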